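# An Optimal Error Bound for Compositional Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference for a sum of kernels can give each additive component its own group of inducing variables. The existing guarantee for this approximation, MultiSVGP, is one-sided, covers two kernels, and grows with the norm of the responses. We determine the smallest attainable Kullback–Leibler (KL) divergence within a factor of two, allowing one additional variable per group. The result holds for any number of kernels, any weights and any data set, and explicit inducing variables achieve it. It is also the best possible in polynomial time. Every factor below two is Unique-Games-hard, even with any constant number of additional variables. With no additional variable, every constant factor is NP-hard. We further identify the cost of a factorized variational distribution and give a second-order bound for inducing variables that do not depend on the kernel weights.

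## 1 Introduction

Compositional kernels make Gaussian process (GP) models interpretable, since each additive term describes one pattern in the data. To learn such models at scale, Tong et al. (2021) introduce MultiSVGP, in which each term has a separate group of inducing variables. Their main theoretical result bounds the KL divergence to the true posterior by the eigenvalue tails of the individual kernels. They show that this bound is no larger than the corresponding bound for the usual sparse variational GP (SVGP).

However, an upper bound does not tell us how accurate MultiSVGP can be, or how to choose its groups. The groups interact: the cost of discarding a direction from one kernel depends on the other kernels. As we show, the eigenfeatures behind the existing bound can be worse than the best choice by an arbitrarily large factor.

This paper presents a spectral quantity $D_0$ that accounts for the interaction. If $\mathrm{KL}^*(\mathbf M)$ is the best divergence attainable with group sizes $\mathbf M=(M_1,\dots,M_m)$, then
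$$\mathrm{KL}^*(\mathbf M+1)\;\le\;\tfrac12D_0(\mathbf M)\;\le\;2\,\mathrm{KL}^*(\mathbf M).$$

There are three contributions: (1) this two-sided bound, with its consequences for random inputs; (2) hardness results showing that neither the factor two nor the additional variable can be removed efficiently; (3) bounds for factorized groups and for varying weights, both of which arise in inference with a shrinkage prior.

## 2 Related work

The variational treatment of inducing variables is due to Titsias (2009), and Matthews et al. (2016) interpret its objective as a divergence between processes. Burt et al. (2019, 2020) bound this divergence through the kernel spectrum. Separate inducing variables for additive components appear with a factorized distribution in Adam et al. (2016) and with a coupled one in Adam (2017). Tong et al. (2021) carry the upper bound of Burt et al. (2019) over to two groups.

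The closest recent work is Xun (2026). For a given inducing subspace, it compares the covariance part of the divergence with a linear trace functional, within a factor of two. It also shows that one response-dependent variable makes the mean exact. We use both ideas, and our Lemma 1 is a form of Theorem 2.1 and Equation (11) there. For a single unrestricted group, leading eigenvectors solve the covariance problem exactly. That solution mixes the components and is not available under group budgets. We observe that the linear functional separates over groups, and we prove that the resulting factor two is a computational threshold.

A similar threshold is known for Minimum $k$-Vertex Cover under the Small Set Expansion Hypothesis (Gandhi and Kortsarz 2015). Our variables are subspaces rather than vertices, so the reduction must also rule out linear combinations of labels. Our second reduction follows the use of exact covers for linear problems in Arora et al. (1997).

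## 3 Background

This section fixes the model, recalls the existing bound, and states the hardness results that we use.

### 3.1 Compositional Gaussian process

Let $f=\sum_{i=1}^m w_ig_i$ with independent $g_i\sim\mathcal{GP}(0,k_i)$. We observe $y\in\mathbb R^N$ at inputs $X$ under Gaussian noise of variance $\sigma^2$. Put
$$K_i=\frac{w_i^2}{\sigma^2}k_i(X,X),\qquad K=\sum_iK_i,\qquad \bar y=\frac y\sigma,$$
$$H=K(I+K)^{-1},\qquad \alpha=(I+K)^{-1}\bar y .$$
Eigenvalues are listed in decreasing order and padded with zeros. We write $\operatorname{tail}_M(A)=\sum_{j>M}\lambda_j(A)$. For $A,G\succeq0$, the product $AG$ has the same eigenvalues as $G^{1/2}AG^{1/2}$.

### 3.2 Multi-inducing sparse variational Gaussian process

Group $u_i$ consists of at most $M_i$ variables in the closed linear span of the values of $g_i$. This covers inducing points at any location, as well as inter-domain features. The approximation $Q_{\rm multi}$ combines a distribution $q(U)$ on $U=(u_1,\dots,u_m)$ with the conditional prior given $U$.

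We write $\mathrm{KL}=\mathrm{KL}(Q_{\rm multi}\|\hat P)$, where $\hat P$ is the posterior of $(g_1,\dots,g_m)$. This is the gap between the log evidence and the evidence lower bound (ELBO). Our upper bounds also hold for the law of $f$ alone, by data processing. Our lower bounds concern the ELBO gap.

Let $Q_i$ be the prior covariance of $\mathbb E[w_ig_i(X)/\sigma\mid u_i]$. Then
$$0\preceq Q_i\preceq K_i,\qquad \operatorname{rank}Q_i\le M_i .$$
Put $R_i=K_i-Q_i$, $Q=\sum_iQ_i$, $R=\sum_iR_i$ and $\phi(x)=x-\log(1+x)$. For the optimal $q(U)$, the formula of Titsias (2009) reads
$$2\,\mathrm{KL}=\underbrace{\operatorname{tr}\phi(K)-\operatorname{tr}\phi(Q)}_{\Delta_{\rm cov}}+\underbrace{\bar y^\top\big[(I+Q)^{-1}-(I+K)^{-1}\big]\bar y}_{\Delta_{\rm mean}}. \tag{1}$$
Both terms are nonnegative and decrease as $Q$ increases. We use the optimal $q(U)$ unless stated otherwise. The quantity $\mathrm{KL}^*(\mathbf M)$ is the infimum over all groups of sizes at most $\mathbf M$, chosen with full knowledge of the data and the model. A scalar budget means that all $M_i$ are equal.

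**Existing bound.** Suppose the inputs are i.i.d. Suppose also that $k_i$ and $\sum_iw_i^2k_i$ have pointwise Mercer expansions, with summable operator eigenvalues $\lambda_j^{(i)}$ and $\lambda_j$. Define
$$C_{\rm multi}=N\sum_iw_i^2\sum_{j>M}\lambda_j^{(i)},\qquad C_{\rm single}=N\sum_{j>M}\lambda_j .$$
For $m=2$, Proposition 1 of Tong et al. (2021) states that $C_{\rm multi}\le C_{\rm single}$ and that, with probability at least $1-\delta$,
$$\mathrm{KL}\le\frac{C_{\rm multi}}{2\sigma^2\delta}\Big(1+\frac{\|y\|^2}{\sigma^2}\Big). \tag{2}$$
Its proof uses $M$ inter-domain eigenfeatures per group and the optimal $q(U)$.

### 3.3 Gap problems

A *unique game* over $[L]$ is a list of constraints $(a,c,\pi)$, where $a$ is a left vertex, $c$ is a right vertex and $\pi$ is a permutation of $[L]$. A labeling $\theta$ satisfies the constraint if $\pi(\theta(a))=\theta(c)$. The value of the game is the largest fraction of constraints satisfied by a labeling.

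**(UG)** For every $\zeta\in(0,1/4)$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

This is the conjecture of Khot (2002), and a proof is given in the recent preprint OpenAI (2026). We keep it as an explicit hypothesis. With $1/2-\zeta$ in place of $1-\zeta$, it follows from the 2-to-2 Games Theorem, completed by Khot, Minzer and Safra (2023).

We also use the following theorem (Bellare et al. 1993; see Arora et al. 1997).

**(SC)** Fix an integer $\kappa>1$. Given a set system and an integer $k\ge1$, it is NP-hard to distinguish the case where at most $k$ of the sets partition the universe from the case where every cover uses at least $\kappa k$ sets.

## 4 Selection of inducing groups

This section gives the two main results: a two-sided error bound and its optimality.

### 4.1 Two-sided error bound

For $G\succeq0$, let $v_{i1},v_{i2},\dots$ be orthonormal eigenvectors of $G^{1/2}K_iG^{1/2}$, ordered by decreasing eigenvalue. We call
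$$u_{ij}=v_{ij}^\top G^{1/2}g_i(X),\qquad j\le\min(M_i,N),$$
the *$G$-features* of group $i$. With $H_y=H+2\alpha\alpha^\top$, define
$$D_0=\sum_{i=1}^m\operatorname{tail}_{M_i}(K_iH),\qquad D_y=\sum_{i=1}^m\operatorname{tail}_{M_i}(K_iH_y).$$

**Proposition 1.** *The following hold for all kernels, weights, data sets and budgets $\mathbf M$.*

*(a) Every choice of groups of sizes at most $\mathbf M$, with any $q(U)$, satisfies $\mathrm{KL}\ge D_y/4\ge D_0/4$.*

*(b) The $H$-features, together with the variable $\alpha^\top g_i(X)$ in each group, satisfy*
$$\mathrm{KL}\le D_0/2\le2\,\mathrm{KL}^*(\mathbf M).$$

*(c) The $H_y$-features alone satisfy $\mathrm{KL}\le\frac12D_y\max\{1,\frac12+D_y\}$. In particular, if $D_y\le\frac12$, then*
$$D_y/4\le\mathrm{KL}^*(\mathbf M)\le D_y/2 .$$

*(d) If all $M_i=M$, then*
$$D_0\le\min\Big\{\sum_i\operatorname{tail}_M(K_i),\ \sum_{j>M}\frac{\lambda_j(K)^2}{1+\lambda_j(K)}\Big\}.$$

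*Proof.* We compare (1) with $\operatorname{tr}(RG)$ for $G=H$ or $G=H_y$. This trace is a sum over groups, and the $G$-features minimize every summand. Appendix A gives the details. ∎

**Discussion.** The first expression in (d) is the empirical counterpart of $C_{\rm multi}/\sigma^2$. The second is the value of $D_0$ for SVGP. So the comparison $C_{\rm multi}\le C_{\rm single}$ carries over to quantities that also bound the true errors from below. The formula also allocates a total budget: $D_0$ is minimized by keeping the largest eigenvalues among all the matrices $K_iH$.

**Better fit.** Take $y=0$, $M=1$, $0<\eta\le1/4$ and
$$K_1=\operatorname{diag}(2\eta,\eta,0),\qquad K_2=\operatorname{diag}(0,1,0),\qquad K_3=\operatorname{diag}(0,0,1).$$
SVGP with one variable has $\mathrm{KL}\ge1/8$, by (a) with a single group. Keeping the leading eigenvector of each $K_i$ leaves $R=\operatorname{diag}(0,\eta,0)$, so $\mathrm{KL}\ge\eta/8$ by Lemma 1. In contrast, $D_y\le4\eta^2$, and (c) gives $\mathrm{KL}\le2\eta^2$ with the same group sizes. The first group should keep its weaker direction, because that direction overlaps with the second kernel.

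**Random inputs.** The next statement uses the constants of (2).

**Proposition 2.** *Under the assumptions of (2), but for any $m$ and any $M\ge1$,*
$$\sup_y\mathrm{KL}^*(M+1)\le\frac{C_{\rm multi}}{2\sigma^2\delta}\quad\text{with probability at least }1-\delta,$$
$$\sup_y\mathrm{KL}^*(5M)\le\frac{e^4\,C_{\rm multi}C_{\rm single}}{2M\sigma^4}\quad\text{with probability at least }1-2e^{-M}.$$

*Proof.* We bound $D_0$ by the operator tails. For the second inequality, a few inducing points absorb the atypical inputs. See Appendix B. ∎

Suppose $m$, $w$ and $\sigma$ are fixed, $\lambda^{(i)}_j=O(j^{-\beta})$ with $\beta>1$, and $\|y\|^2\asymp N$. Then (2) gives $O(N^2M^{1-\beta})$, whereas Proposition 2 gives $O(N^2M^{1-2\beta})$. The sufficient budget for vanishing divergence falls from $M\gg N^{2/(\beta-1)}$ to $M\gg N^{2/(2\beta-1)}$.

### 4.2 Optimality of the bound

An instance consists of rational matrices $K_i\succeq0$, a rational vector $\bar y$, a common budget $M$ and a rational threshold $\tau>0$. Any such matrices arise from linear kernels on disjoint blocks of input coordinates.

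The quantity $D_0$ can be approximated in polynomial time. By Proposition 1, we can therefore efficiently distinguish $\mathrm{KL}^*(M)\le\tau$ from $\mathrm{KL}^*(M+1)>(2+\varepsilon)\tau$. Both relaxations are needed.

**Proposition 3.**

*(a) Assume (UG). For every $\varepsilon\in(0,1/7)$ and every fixed integer $b\ge0$, it is NP-hard to distinguish*
$$\mathrm{KL}^*(M)\le\tau\qquad\text{from}\qquad\mathrm{KL}^*(M+b)>(2-\varepsilon)\tau,$$
*even when $y=0$ and $D_y\le1/2$. Without (UG), the same holds with $8/7$ in place of $2$.*

*(b) For every constant $\gamma\ge1$, it is NP-hard to distinguish $\mathrm{KL}^*(1)\le\tau$ from $\mathrm{KL}^*(1)>\gamma\tau$, even when every $K_i$ has rank two.*

*Proof.* In (a), each group must discard a subspace, which encodes a label. Consistent labels align the discarded subspaces and halve the divergence. Signs and cyclic shifts prevent any other kind of alignment. In (b), a group pays a fixed covariance cost to help represent the mean, which encodes selecting a set. The reductions are in Appendix C. ∎

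Thus, given (UG) and $\mathrm P\ne\mathrm{NP}$, no efficiently computable bound improves the factor two in Proposition 1(b) or (c).

## 5 Inference with factorized groups and varying weights

The algorithm of Tong et al. (2021) uses a factorized $q(U)$. It also samples the weights under a Horseshoe model while sharing the inducing variables across samples. We treat these two features separately.

**Factorized groups.** Define
$$\Gamma=\sum_i\log\det(I+K_i)-\log\det(I+K),\qquad D_{\rm fac}=\sum_i\sum_{j>M_i}\phi(\lambda_j(K_i)).$$

**Proposition 4.** *Restrict to $q(U)=\prod_iq(u_i)$. Every choice of groups of sizes at most $\mathbf M$ has $\mathrm{KL}\ge(\Gamma+D_{\rm fac})/2$. Some choice of sizes at most $\mathbf M+1$ has $\mathrm{KL}\le(\Gamma+D_{\rm fac})/2$. Moreover $\Gamma\ge0$, with equality exactly when $K_iK_j=0$ for all $i\ne j$.*

*Proof.* Under factorization, the covariance term separates exactly over groups. See Appendix D. ∎

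The term $\Gamma$ does not depend on the budget, while the right side of (2) tends to zero with it. As a bound on the ELBO gap, (2) therefore requires a coupled $q(U)$ in general.

**Varying weights.** The features in Proposition 1 depend on $w$. A larger set works for all weights at once.

**Proposition 5.** *Fix $X$, $y$, the kernels, and integers $M\ge1$ and $p\ge0$. There are groups of size at most $(2mM+1)(m+1)^p$, independent of $w$ and $\sigma$, with the following property. For every $(w,\sigma)$ such that $t=\sum_i\operatorname{tail}_M(K_i)\le M$, the optimal $q(U)$ at $(w,\sigma)$ satisfies*
$$\mathrm{KL}\le\frac{t^2}{2M}+\Big(\frac tM\Big)^{2p+3}\frac{\|y\|^2}{\sigma^2}.$$

*Proof.* We combine deflation and Krylov expansion, two standard devices of numerical linear algebra, in a space that does not involve the weights. See Appendix E. ∎

For fixed $m$ and $\sigma$, suppose $t=O(NM^{1-\beta})$, $\|y\|^2=O(N)$ and $M\ge N^{2/(2\beta-1)}$. Then any fixed $p\ge\beta-2$ gives the rate $O(N^2M^{1-2\beta})$ of Proposition 2.

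**Computational complexity.** Computing the features of Proposition 1 directly takes $O(mN^3)$ operations. One can instead start from a pilot approximation with $P$ variables in total and matrices $\tilde Q_i$, and apply the proposition to $\tilde Q_i$ in place of $K_i$. Since (1) telescopes, the final divergence is that of the pilot plus the compression loss. The computation lives in a space of dimension at most $P$ and takes $O(NP^2+mP^3)$ operations.

## 6 Conclusion

The eigenvalue tails of $K_iK(I+K)^{-1}$ determine the best error of MultiSVGP up to a factor of two and one variable per group. Under the stated complexity assumptions, both losses are unavoidable in polynomial time. Our upper bounds, like (2), use inter-domain features, while the lower bound of Proposition 1 also covers inducing points. The reductions use a growing number of kernels, and the best efficient factor for fixed $m\ge2$ is left open.

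## Appendix A. Proof for Proposition 1

We first give a short proof of the single-subspace estimate of Xun (2026), in the form that we need.

**Lemma 1.** *If $0\preceq Q\preceq K$ and $R=K-Q$, then*
$$\tfrac12\operatorname{tr}(RH)\le\Delta_{\rm cov}\le\operatorname{tr}(RH),\qquad \alpha^\top R\alpha\le\Delta_{\rm mean}\le(1+\|R\|)\,\alpha^\top R\alpha .$$

*Proof.* The map $\phi'(A)=I-(I+A)^{-1}$ preserves the semidefinite order, and
$$\Delta_{\rm cov}=\int_0^1\operatorname{tr}\big(R\,\phi'(K-sR)\big)\,ds .$$
Since $(1-s)K\preceq K-sR\preceq K$, we have
$$(1-s)H\preceq\phi'((1-s)K)\preceq\phi'(K-sR)\preceq H .$$
Integration gives the first claim. For the second, substitute $\bar y=(I+Q+R)\alpha$ in (1) to obtain
$$\Delta_{\rm mean}=\alpha^\top\big[R+R(I+Q)^{-1}R\big]\alpha ,$$
and use $0\preceq R(I+Q)^{-1}R\preceq\|R\|R$. ∎

**Lemma 2.** *Let $G\succeq0$. The minimum of $\operatorname{tr}((K_i-Q_i)G)$ over $0\preceq Q_i\preceq K_i$ with $\operatorname{rank}Q_i\le M_i$ is $\operatorname{tail}_{M_i}(K_iG)$. The $G$-features attain it.*

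*Proof.* The matrix $G^{1/2}Q_iG^{1/2}$ has at most $M_i$ nonzero eigenvalues. By Weyl monotonicity, each is at most the corresponding eigenvalue of $G^{1/2}K_iG^{1/2}$. This gives the lower bound.

If $w_i=0$, attainment is trivial. Otherwise the $G$-features are, up to scale, the leading principal components of $G^{1/2}w_ig_i(X)/\sigma$. Conditioning on them leaves the covariance $G^{1/2}R_iG^{1/2}$, whose trace is the stated tail. ∎

**Part (a).** Lemmas 1 and 2 give
$$2\,\mathrm{KL}\ge\tfrac12\operatorname{tr}(RH)+\alpha^\top R\alpha=\tfrac12\sum_i\operatorname{tr}(R_iH_y)\ge\tfrac12D_y .$$
A suboptimal $q(U)$ only increases the divergence. Since $H_y\succeq H$, Lemma 2 also gives $D_y\ge D_0$.

**Part (b).** The $H$-features give $\operatorname{tr}(RH)=D_0$. Adding $\alpha^\top g_i(X)$ can only decrease $R_i$, and it makes $\alpha^\top R_i\alpha=0$. Hence $\Delta_{\rm cov}\le D_0$ and $\Delta_{\rm mean}=0$. The second inequality is part (a).

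**Part (c).** The $H_y$-features give $\operatorname{tr}(RH)+2\alpha^\top R\alpha=D_y$. Let $\rho=\|R\|$. Since $H\succeq\phi'(R)$,
$$D_y\ge\operatorname{tr}(R\phi'(R))\ge\frac{\rho^2}{1+\rho}.$$
Thus $\rho\le\max\{1,2D_y\}$. Lemma 1 now gives
$$2\,\mathrm{KL}\le\max\{1,\tfrac{1+\rho}2\}\,D_y\le\max\{1,\tfrac12+D_y\}\,D_y .$$

**Part (d).** The first bound follows from $H\preceq I$ and Lemma 2. For $A\succeq0$, Ky Fan's principle expresses $\operatorname{tail}_M(A)$ as the minimum of $\operatorname{tr}(\Pi A)$ over orthogonal projections $\Pi$ of corank at most $M$. So $\operatorname{tail}_M$ is superadditive, and
$$D_0=\sum_i\operatorname{tail}_M(H^{1/2}K_iH^{1/2})\le\operatorname{tail}_M(H^{1/2}KH^{1/2}).$$
The last matrix has eigenvalues $\lambda_j(K)^2/(1+\lambda_j(K))$. ∎

## Appendix B. Proof for Proposition 2

Split $K_i=K_i'+K_i''$, where $K_i'$ comes from the first $M$ terms of the Mercer expansion. Both parts are positive semidefinite, and $\operatorname{rank}K_i'\le M$. The variables $\xi_n=\sum_i(K_i'')_{nn}$ are i.i.d. and nonnegative. Their sum has mean $\mu=C_{\rm multi}/\sigma^2$.

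By Proposition 1(d) and Lemma 2 with $G=I$, we have $D_0(M)\le\sum_n\xi_n$. Markov's inequality and Proposition 1(b) give the first claim.

For the second claim, we show that with probability at least $1-e^{-M}$,
$$\sum_i\operatorname{tail}_{2M}(K_i)\le e^2\mu . \tag{3}$$
This is immediate if $\mu=0$. Otherwise put $h=e^2\mu/M$ and $S=\sum_n\min(\xi_n/h,1)$, so that $\mathbb ES\le M/e^2$. Since $e^{2x}\le1+(e^2-1)x$ on $[0,1]$, independence gives $\mathbb Ee^{2S}\le e^M$. Hence $\Pr(S\ge M)\le e^{-M}$.

If $S<M$, the set $J=\{n:\xi_n\ge h\}$ has fewer than $M$ elements, and $\sum_{n\notin J}\xi_n\le e^2\mu$. Add to $K_i'$ the Nyström approximation of $K_i''$ on the indices $J$. The result is dominated by $K_i$ and has rank at most $2M$. Its residual is dominated by $K_i''$ and has zero diagonal on $J$. Lemma 2 now gives (3).

The same argument for the summed kernel shows that, with probability at least $1-e^{-M}$,
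$$\lambda_{3M}(K)\le\frac{\operatorname{tail}_{2M}(K)}M\le\frac{e^2C_{\rm single}}{M\sigma^2}. \tag{4}$$

Condition $g_i(X)$ on its $2M$ leading principal components and on its coordinates along the $3M-1$ leading eigenvectors of $K$. The residual $R_i$ annihilates these eigenvectors of $K$, and $\operatorname{tr}R_i\le\operatorname{tail}_{2M}(K_i)$. Lemma 2 and $H\preceq K$ give
$$D_0(5M-1)\le\sum_i\operatorname{tr}(R_iK)\le\lambda_{3M}(K)\sum_i\operatorname{tail}_{2M}(K_i).$$
Combining this with (3), (4) and Proposition 1(b) proves the second claim. ∎

## Appendix C. Proof for Proposition 3

### C.1 The factor two

Fix a small rational $\zeta>0$ and take a unique game over $[L]$.

**Uniform right marginal.** Create one new right vertex for each constraint. Draw such a vertex uniformly. Then draw a uniform constraint having the same original right endpoint, and attach it to the new vertex. The constraint drawn is uniformly distributed. For any left labeling, an optimal label of an original right vertex is optimal for each of its copies. So the value is unchanged.

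We may therefore regard the game as a rational distribution on triples $(a,c,\pi)$ with $c$ uniform on $[n]$. For a left labeling $\theta$, put
$$p_\theta(\ell\mid c)=\Pr\big(\pi(\theta(a))=\ell\mid c\big).$$
The value of the game is $\max_\theta n^{-1}\sum_c\max_\ell p_\theta(\ell\mid c)$.

**Construction.** Let $d=\lceil2/\zeta\rceil$ and $r=\lceil(b+1)/\zeta\rceil$. Index the data points by $[d]\times[n]\times[L]\times\mathbb Z_r$, and set
$$\nu=dnr,\qquad N=L\nu,\qquad\eta=\zeta/N,\qquad M=(L-1)r,\qquad y=0 .$$

There is one kernel for each outcome $\omega$ of the following experiment. Draw $a$ from its marginal. Then, independently for each $j\in[d]$, draw three independent objects:

- a pair $(c_j,\pi_j)$ from the game conditioned on $a$;
- a uniform shift $s_j\in\mathbb Z_r$;
- independent uniform signs $\epsilon_{j,\ell,s}$ for $(\ell,s)\in[L]\times\mathbb Z_r$.

The map $\iota(j,\ell,s)=(j,c_j,\pi_j(\ell),s+s_j)$ is injective. Let $S_\omega$ be its image. An index $(j,c,\ell,s)$ lies in $S_\omega$ exactly when $c_j=c$, which has probability $1/n$.

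Let $A_\omega\in\mathbb R^{N\times Lr}$ have column $(\ell,s)$ equal to
$$\sum_{j=1}^d\epsilon_{j,\ell,s}\,\mathbf e_{\iota(j,\ell,s)},$$
and define
$$K_\omega=\eta n\Pr(\omega)\,A_\omega A_\omega^\top .$$
Since $d$, $r$ and $L$ are constants, all outcomes can be listed in polynomial time. The reduction is therefore deterministic.

The columns of $A_\omega$ have disjoint supports, so $A_\omega^\top A_\omega=dI$. Averaging over the signs removes the off-diagonal entries of $A_\omega A_\omega^\top$. Hence $\mathbb E[A_\omega A_\omega^\top]=I/n$ and $K=\eta I$. In particular $D_y\le\operatorname{tr}(KH)\le N\eta^2\le1/2$.

**The objective.** Given orthogonal projections $\Pi_\omega$ on $\mathbb R^{Lr}$, put
$$B=n\,\mathbb E[A_\omega\Pi_\omega A_\omega^\top],\qquad 0\preceq B\preceq I .$$
The residual $R=\eta B$ is attainable with $Lr-\operatorname{rank}\Pi_\omega$ variables in group $\omega$. Indeed, the component's values at $X$ are a multiple of $A_\omega z_\omega$, where $z_\omega$ is a standard Gaussian vector and a linear function of those values. We condition on $(I-\Pi_\omega)z_\omega$.

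For this residual, (1) gives
$$2\,\mathrm{KL}=\sum_j\int_{\eta(1-\lambda_j(B))}^{\eta}\frac{x}{1+x}\,dx .$$
Consequently
$$\frac{\eta^2}{1+\eta}\Big(\operatorname{tr}B-\tfrac12\|B\|_F^2\Big)\le2\,\mathrm{KL}\le\eta^2\Big(\operatorname{tr}B-\tfrac12\|B\|_F^2\Big). \tag{5}$$

**Completeness.** Suppose a labeling $\theta$ achieves value at least $v$. Let $\Pi_\omega$ project onto the $r$ coordinates $(\theta(a),s)$ with $s\in\mathbb Z_r$. This uses $M$ variables per group.

The matrix $B$ is diagonal, with entry $p_\theta(\ell\mid c)$ at $(j,c,\ell,s)$. Thus $\operatorname{tr}B=\nu$, and Cauchy–Schwarz gives
$$\|B\|_F^2\ge dr\sum_c\max_\ell p_\theta(\ell\mid c)^2\ge\nu v^2 .$$
By (5),
$$\mathrm{KL}^*(M)\le\tau:=\tfrac12\eta^2\nu\,(1-v^2/2). \tag{6}$$

**Soundness.** Suppose the value is at most $\zeta$, and consider any groups of size at most $M+b$. Since $0\preceq Q_\omega\preceq K_\omega$, we can write
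$$Q_\omega=\eta n\Pr(\omega)A_\omega W_\omega A_\omega^\top,\qquad 0\preceq W_\omega\preceq I,\qquad\dim\ker W_\omega\ge r-b .$$
Let $\Pi_\omega$ project onto an $(r-b)$-dimensional subspace of $\ker W_\omega$. Replacing $W_\omega$ by $I-\Pi_\omega$ increases $Q$ and so cannot increase the divergence. It suffices to bound (5) for these projections. We have
$$\operatorname{tr}B=nd(r-b)\ge(1-\zeta)\nu .$$

To bound $\|B\|_F$, let $Z=B/\|B\|_F\succeq0$. This is a fixed matrix, which does not depend on the outcome $\omega$. Put $F_\omega=A_\omega^\top ZA_\omega$ and $\bar F_a=\mathbb E[F_\omega\mid a]$. Since $\operatorname{rank}\Pi_\omega\le r$,
$$\|B\|_F=n\,\mathbb E\operatorname{tr}(\Pi_\omega F_\omega)\le nr\,\mathbb E\lambda_1(\bar F_a)+n\sqrt r\,\big(\mathbb E\|F_\omega-\bar F_a\|_F^2\big)^{1/2}. \tag{7}$$
The entries of $F_\omega$ are
$$(F_\omega)_{(\ell,s),(\ell',s')}=\sum_{j,j'}\epsilon_{j,\ell,s}\,\epsilon_{j',\ell',s'}\,Z_{\iota(j,\ell,s),\iota(j',\ell',s')}. \tag{8}$$

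*First term of (7).* Define
$$z(c,\ell)=\frac1r\sum_{j,s}Z_{(j,c,\ell,s),(j,c,\ell,s)} .$$
Cauchy–Schwarz and $\|Z\|_F=1$ give $\sum_{c,\ell}z(c,\ell)^2\le d/r$.

Averaging (8) over the signs and shifts shows that $\bar F_a$ is diagonal, with entry $\mathbb E[z(c,\pi(\ell))\mid a]$ at $(\ell,s)$. Let $\theta(a)$ be a label maximizing this entry. The bound on the value of the game gives
$$\sum_{c,\ell}p_\theta(\ell\mid c)^2\le\sum_c\max_\ell p_\theta(\ell\mid c)\le n\zeta .$$
Therefore
$$nr\,\mathbb E\lambda_1(\bar F_a)=r\sum_{c,\ell}p_\theta(\ell\mid c)\,z(c,\ell)\le r\sqrt{n\zeta}\sqrt{d/r}=\sqrt{\nu\zeta}.$$

*Second term of (7).* Write $F_\omega=F^0+F^1$, where $F^0$ collects the terms of (8) with $(j,\ell,s)=(j',\ell',s')$. The matrix $F^0$ is diagonal, does not involve the signs, and has conditional mean $\bar F_a$. Given $a$, each of its diagonal entries is a sum of $d$ independent terms. Bounding their variances by their second moments gives
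$$\mathbb E\|F^0-\bar F_a\|_F^2\le\mathbb E\sum_{x\in S_\omega}Z_{xx}^2 .$$

The matrix $F^1$ has mean zero over the signs, so it is uncorrelated with $F^0-\bar F_a$. Products of two signs are orthonormal across distinct unordered pairs. Each such pair occurs at most twice in an entry of (8). Hence
$$\mathbb E\|F^1\|_F^2\le2\,\mathbb E\sum_{x\ne x'\in S_\omega}Z_{xx'}^2 .$$
Adding the two estimates,
$$\mathbb E\|F_\omega-\bar F_a\|_F^2\le2\sum_x\Pr(x\in S_\omega)\sum_{x'}Z_{xx'}^2=\frac2n .$$
So the second term of (7) is at most $\sqrt{2nr}=\sqrt{2\nu/d}\le\sqrt{\nu\zeta}$.

**The gap.** We have shown that $\|B\|_F^2\le4\nu\zeta$. By (5) and $\eta\le\zeta$,
$$\mathrm{KL}^*(M+b)\ge\frac{\eta^2\nu(1-3\zeta)}{2(1+\zeta)}=\frac{1-3\zeta}{(1+\zeta)(1-v^2/2)}\;\tau .$$
Under (UG), take $v=1-\zeta$ in (6). The factor then tends to $2$ as $\zeta\to0$. Unconditionally, take $v=1/2-\zeta$, and the factor tends to $8/7$. This proves (a). ∎

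### C.2 The additional variable

The notation in this part is separate from that of C.1. Fix an integer $\kappa>24\gamma$. Take an instance of (SC) with universe $[n]$ and nonempty sets $S_1,\dots,S_m$. We may assume that the sets cover $[n]$. We may also assume that they include every singleton, since a singleton in a cover can be replaced by an original set containing it.

Work in $\mathbb R^n\oplus\mathbb R^m$. Let $\chi_i$ be the indicator of $S_i$ in the first summand, and let $\mathbf e_i$ be the standard basis of the second. Set
$$L=2n+\kappa k,\qquad a=Ln^2m^2,\qquad s=Lnm,\qquad\tau=3ak/2,$$
so that $s^2=aL$. Define
$$K_i=L\chi_i\chi_i^\top+a\,\mathbf e_i\mathbf e_i^\top,\qquad\bar y=(s\mathbf 1,0).$$

**Completeness.** Suppose at most $k$ sets partition $[n]$. Take $Q_i=L\chi_i\chi_i^\top$ for these sets and $Q_i=a\,\mathbf e_i\mathbf e_i^\top$ for the others. Each choice keeps one principal component. Then
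$$\Delta_{\rm cov}\le\operatorname{tr}R\le ak+Lnm\le2ak,$$
$$\Delta_{\rm mean}\le\bar y^\top(I+Q)^{-1}\bar y=\sum_{S_i\text{ in the partition}}\frac{s^2|S_i|}{1+L|S_i|}\le ak .$$
Hence $\mathrm{KL}^*(1)\le\tau$.

**Soundness.** Suppose every cover uses at least $\kappa k$ sets. Any admissible $Q_i$ equals $h_ih_i^\top$, where
$$h_i=\sqrt L\,x_i\chi_i+\sqrt a\,z_i\mathbf e_i,\qquad x_i^2+z_i^2\le1 .$$
Let $J=\{i:z_i^2\le1/2\}$.

First suppose that the sets indexed by $J$ cover $[n]$, so that $|J|\ge\kappa k$. The matrix $H$ is block diagonal, and its second block is $\frac a{1+a}I\succeq\frac12I$. Lemma 1 gives
$$\Delta_{\rm cov}\ge\frac a4\sum_i(1-z_i^2)\ge\frac{a\kappa k}8 .$$

Otherwise some $u\in[n]$ belongs only to sets with $z_i^2>1/2$. Let $\delta_u$ be its coordinate vector, and put
$$v=\delta_u-\sum_{i:\,u\in S_i}\sqrt{L/a}\;\frac{x_i}{z_i}\,\mathbf e_i .$$
Then $v^\top h_i=0$ for every $i$, so $Qv=0$. Also $v^\top\bar y=s$ and $\|v\|^2\le1+mL/a\le2$. By Cauchy–Schwarz,
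$$\bar y^\top(I+Q)^{-1}\bar y\ge\frac{(v^\top\bar y)^2}{v^\top(I+Q)v}\ge\frac{aL}2 .$$
Because of the singletons, the first block of $K$ dominates $LI$. So $\bar y^\top(I+K)^{-1}\bar y\le ns^2/L=an$, and
$$\Delta_{\rm mean}\ge a(L/2-n)=a\kappa k/2 .$$

In both cases $\mathrm{KL}\ge a\kappa k/16=\kappa\tau/24>\gamma\tau$. This proves (b). ∎

## Appendix D. Proof for Proposition 4

Remove redundant variables and whiten each group. Then $U\sim\mathcal N(0,I)$ under the prior, and $\mathbb E[f(X)/\sigma\mid U]=\Phi U$ with $\Phi=[\Phi_1,\dots,\Phi_m]$ and $\Phi_i\Phi_i^\top=Q_i$.

The unrestricted optimum $q^*$ is Gaussian with precision $\Lambda=I+\Phi^\top\Phi$. Any other $q$ adds $\mathrm{KL}(q\|q^*)$ to the ELBO gap. Among product distributions with given first and second moments, Gaussian factors maximize the entropy and hence minimize this term. The best factors have the means of $q^*$ and covariances $\Lambda_{ii}^{-1}$. Thus
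$$2\min_{q\text{ product}}\mathrm{KL}(q\|q^*)=\sum_i\log\det\Lambda_{ii}-\log\det\Lambda=\sum_i\log\det(I+Q_i)-\log\det(I+Q).$$
Adding this to (1), the best factorized distribution satisfies
$$2\,\mathrm{KL}=\Gamma+\sum_i\big[\operatorname{tr}\phi(K_i)-\operatorname{tr}\phi(Q_i)\big]+\Delta_{\rm mean}.$$

Weyl monotonicity gives $\operatorname{tr}\phi(Q_i)\le\sum_{j\le M_i}\phi(\lambda_j(K_i))$, which proves the lower bound. The leading principal components of $g_i(X)$ attain equality here. Adding $\alpha^\top g_i(X)$ to each group can only increase $Q_i$, and it makes $\Delta_{\rm mean}=0$. This proves the upper bound.

Finally, apply Fischer's determinant inequality to $I+A^\top A$ with $A=[K_1^{1/2},\dots,K_m^{1/2}]$. It gives $\Gamma\ge0$, with equality exactly when all off-diagonal blocks $K_i^{1/2}K_j^{1/2}$ vanish. This is equivalent to $K_iK_j=0$ for all $i\ne j$. ∎

## Appendix E. Proof for Proposition 5

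Let $V_0$ be spanned by $y$ and the $2M$ leading eigenvectors of each matrix $k_i(X,X)$. Define
$$V_{j+1}=V_j+\sum_ik_i(X,X)V_j .$$
These spaces do not depend on $w$ or $\sigma$, and $\dim V_p\le(2mM+1)(m+1)^p$. Group $i$ consists of the variables $v^\top g_i(X)$, where $v$ ranges over a basis of $V_p$. Let $\Pi$ be the orthogonal projection onto $V_p^\perp$.

Fix $(w,\sigma)$. Let $E_i$ be $K_i$ with those $2M$ eigendirections removed, and put $E=\sum_iE_i$. Then
$$\operatorname{tr}E\le t,\qquad \|E\|\le\sum_i\lambda_{2M+1}(K_i)\le\rho:=t/M\le1 .$$
The range of $K-E$ lies in $V_0$. Consequently $EV_j\subseteq V_{j+1}$.

**Covariance term.** The residual annihilates $V_p$, so
$$R=\Pi R\Pi\preceq\Pi K\Pi=\Pi E\Pi .$$
In particular $\|R\|\le\rho$ and $\operatorname{tr}R\le t$. Lemma 1 and $H\preceq K$ give
$$\Delta_{\rm cov}\le\operatorname{tr}(RK)=\operatorname{tr}(R\,\Pi E\Pi)\le\rho t=t^2/M .$$

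**Mean term.** The identity $(I+K)\alpha=\bar y$ can be written as $\alpha=v_0-E\alpha$, where $v_0=\bar y-(K-E)\alpha\in V_0$. Iterating,
$$\alpha=\sum_{j=0}^p(-E)^jv_0+(-E)^{p+1}\alpha .$$
The sum lies in $V_p$, so $\|\Pi\alpha\|\le\rho^{p+1}\|\alpha\|\le\rho^{p+1}\|\bar y\|$. By Lemma 1,
$$\Delta_{\rm mean}\le(1+\rho)\,\rho\,\|\Pi\alpha\|^2\le2\rho^{2p+3}\|\bar y\|^2 .$$
Substituting both estimates in (1) completes the proof. ∎
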